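# Finding the Optimal Conformal Predictor for Decision Support with Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can help a human expert classify a sample by restricting her answer to a conformal prediction set. A calibration set of size $m$ yields $m$ conformal predictors, and choosing among them online is a bandit problem. Straitouri and Gomez Rodriguez stated that, under a counterfactual monotonicity assumption, this problem admits regret $O(\sqrt{t\log m\log T})$ after $t\le T$ rounds. In this paper, we determine its minimax regret up to universal constants. For tasks with $L$ labels, we give an algorithm with regret $O(\sqrt{\min\{m,L\}\,t})$ at every round $t$, without any monotonicity assumption. For a fixed label set, this removes both logarithms. It also removes the logarithm from the best bounds implied by work on feedback graphs and expert advice. Under counterfactual monotonicity, we show that the minimax regret is $\Theta(\min\{\sqrt{\min\{m,L\}\,T},\,T^{2/3}\})$. In particular, the dependence on $L$ is necessary, and no algorithm satisfies the earlier bound with a constant independent of $L$.

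## 1 Introduction

One way to combine a classifier with a human expert is to let the classifier shortlist labels and let the expert pick from the shortlist. Straitouri et al. (2023) proposed to build the shortlist by conformal prediction (Vovk et al., 2005). The coverage level must then be tuned, since small sets often miss the true label and large sets give little help.

Straitouri and Gomez Rodriguez (2024) cast this tuning as a bandit problem with one arm for each of the $m$ conformal predictors. They assumed that an expert who succeeds with a prediction set would also succeed with a smaller one containing the true label. Their main theorem states that an algorithm exploiting this assumption, Counterfactual SE, has expected regret $O(\sqrt{t\log m\log T})$ for $t\le T$. It comes with no lower bound. Here, we ask what the best possible regret is and how much the assumption contributes to it.

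### 1.1 Our Contributions

Let $K\le\min\{m,L+1\}$ be the expected number of distinct sets that the $m$ predictors produce for a sample. Our main result, Theorem 1, is an algorithm with expected regret $O(\sqrt{Kt})$ for all $t$. It needs neither monotonicity nor knowledge of $K$ or the horizon. Under monotonicity, a variant achieves $O(\min\{\sqrt{Kt},t^{2/3}\})$. Theorem 2 gives matching lower bounds in terms of $m$, $L$ and $T$.

| Result | Assumes monotonicity | Regret after $T$ rounds |
|---|---|---|
| Straitouri and Gomez Rodriguez (2024), as stated | yes | $O(\sqrt{T\log m\log T})$ |
| Implied by Eldowa et al. (2023) | no | $O(\sqrt{KT(1+\log(m/K))})$ |
| Theorem 1(a) | no | $O(\sqrt{KT})$ |
| Theorems 1(b) and 2 | yes | $\Theta(\sqrt{T\min\{m,L,T^{1/3}\}})$ |

Our results also correct the first row. If its hidden constant is independent of $L$, Theorem 2 shows that no algorithm attains it. If $L$ is treated as a constant, Theorem 1 improves it to the optimal $O(\sqrt T)$. Under either reading, Counterfactual SE does not attain it: Proposition 2 gives an instance with three labels on which its regret is linear.

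The main difficulty is to avoid a union bound over arms or scales while exploring only with promising arms. We address it with a random walk that distributes samples among the active arms at all resolutions at once.

### 1.2 Further Related Work

Our results relate to bandits with side observations, bandits with a known target, and posted pricing.

Predictors that output the same set receive the same reward. Our problem is therefore an instance of bandits with expert advice (Auer et al., 2002) and of learning with time-varying feedback graphs (Alon et al., 2017). The strongest applicable bounds we know are those of Kale (2014) and Eldowa et al. (2023). Their logarithm is necessary for general adversarial advice (Chase et al., 2026). Discretizing the policy class, as in Beygelzimer et al. (2011), trades it for a logarithm of the horizon. Balcan et al. (2020) study similar feedback for piecewise Lipschitz losses, under a dispersion condition and also with a logarithmic factor. We remove the logarithm by using that samples are i.i.d. and that arms sharing a set are consecutive.

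Several ingredients come from earlier work. A known target reward permits bounded regret (Bubeck et al., 2013; Feng et al., 2024). Confidence widths tuned to a target accuracy underlie MOSS (Audibert and Bubeck, 2009). Our layout of the arms is an optimal design in the spirit of Kiefer and Wolfowitz (1960) and Dudík et al. (2011). The $T^{2/3}$ regime and our hard instances adapt the posted pricing arguments of Kleinberg and Leighton (2003); see also Cesa-Bianchi et al. (2019).

Other work optimizes prediction sets under a model of the expert (De Toni et al., 2024), or learns a threshold with prescribed coverage from partial feedback (Ge et al., 2024). Neither addresses the regret studied here.

## 2 Selecting a Conformal Predictor as a Bandit Problem

We use the setting of Straitouri and Gomez Rodriguez (2024). There are $L$ labels, and a classifier $\hat f(x)\in[0,1]^L$ defines scores $s(x,y)=1-\hat f_y(x)$. Let $q_1\le\dots\le q_m$ be the scores of a fixed calibration set. Arm $a\in[m]$ is the conformal predictor with parameter $\alpha=1-a/(m+1)$, which outputs
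$$\mathcal C_a(x)=\{y: s(x,y)\le q_a\}.$$
These sets grow with $a$.

A sample $(X,Y)$ is a function of an exogenous variable $V$, and an independent variable $U$ describes the expert. Given a set $\mathcal C$, the expert answers $f_{\hat Y}(U,V,\mathcal C)$, which lies in $\mathcal C$ if $\mathcal C\neq\varnothing$. Any convention may be used for the empty set. We write
$$r(a)=\mathbb I\{f_{\hat Y}(U,V,\mathcal C_a(X))=Y\},\qquad \mu(a)=\mathbb E[r(a)],\qquad \mu^*=\max_a\mu(a).$$

Each round $t$ uses an independent copy of $(U,V)$. The learner sees $x_t$, deploys an arm $a_t$, and then sees $y_t$ and the reward. Its regret is
$$R(t)=\sum_{t'\le t}\big(\mu^*-\mu(a_{t'})\big).$$
Our algorithms choose $a_t$ without looking at $x_t$, so $\mathbb E[R(t)]$ also equals the expected number of correct predictions lost. The following assumption is used only where stated.

**Assumption 1 (Counterfactual monotonicity).** *If $a\le a'$ and $Y\in\mathcal C_a(X)$, then $r(a)\ge r(a')$.*

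Throughout, $C$ denotes a universal constant that may change from line to line, and $v_+=\max\{v,0\}$.

## 3 Prediction Sets through a Geometric Lens

In this section, we represent arms as points of the unit interval and rewards as independent observations attached to subintervals.

Call a set of consecutive arms a *run*. For each $x$, grouping arms by their prediction set partitions $[m]$ into runs. Let $\Pi(x)$ be this partition, $N(x)$ its number of runs, and $I_x(a)$ the run in it that contains $a$. Since the sets are nested,
$$K:=\mathbb E[N(X)]\le\min\{m,L+1\}.$$
For a run $I$, let $\theta_I$ be the probability that $I\in\Pi(X)$ and the expert succeeds with the set shared by the arms in $I$. Then $\mu(a)=\sum_{I\ni a}\theta_I$.

A *pull* of $a$ means deploying $a$ for a Poisson$(1)$ number of rounds, possibly zero. The pull gives one *observation* of each run $I\ni a$, namely the number of those rounds in which $I\in\Pi(x)$ and the expert succeeds. By Poisson thinning, these observations are independent Poisson$(\theta_I)$ variables. In particular, the law of an observation of $I$ does not depend on which arm in $I$ was pulled.

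Next, given $n$ past feature vectors, let $\hat K=\frac1n\sum_{i\le n}N(x_i)$. Let $\hat\nu$ be a probability distribution on $[m]$ that maximizes
$$\sum_{i\le n}\sum_{I\in\Pi(x_i)}\log\hat\nu(I).$$
Split $[0,1)$ into consecutive half-open segments of lengths $\hat\nu(a)/2+1/(2m)$, one per arm. We identify each arm with the midpoint of its segment, and each run $I$ with the union of its segments, whose length we denote by $|I|$. We call this the *layout*, and we set
$$\kappa=\lceil170\hat K\rceil,\qquad \gamma=(\hat Kn)^{-1/2},\qquad \mathcal I=\{I:|I|\ge\gamma\},\qquad \bar\mu(a)=\sum_{I\in\mathcal I:\,a\in I}\theta_I,$$
and $\bar\mu^*=\max_a\bar\mu(a)$. The layout has the following property (proven in Appendix A).

**Lemma 1.** *With probability at least $1-1/n$, the layout is* balanced, *meaning that for all $z\in[0,1)$ and all arms $a$,*
$$\sum_{I\in\mathcal I:\,z\in I}\frac{\theta_I}{|I|}\le\kappa\qquad\text{and}\qquad 0\le\mu(a)-\bar\mu(a)\le\kappa\gamma.\tag{1}$$

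## 4 Finding the Optimal Conformal Predictor using Shared Prediction Sets

We first design a procedure that tries to reach a given accuracy $\tau\in[0,1]$ up to a tolerance $\delta\in(0,1]$. We then search over $\tau$.

Let $B\ge4$ be a universal constant, fixed in Appendix B, and define
$$h=\lceil\log_2(7B/\delta)\rceil,\qquad b_j=B\,2^{-j}\,2^{|j-h|/2}\quad(j\ge0),\qquad \pi_j\propto2^{-|j-h|/4}\quad(j\ge1),$$
where $\pi$ is a probability distribution. For $j\ge1$, *layer* $j$ consists of $c_j=\kappa4^j$ *slots*, located at $(i-\frac12)/c_j$ for $i\in[c_j]$. Each slot is initially free and can be used once. Layer $j$ serves to estimate rewards to accuracy about $2^{-j}$.

Let $\mathcal I_0=\varnothing$ and $\mathcal I_j=\{I\in\mathcal I:|I|\ge2^{1-j}/\kappa\}$ for $j\ge1$. For $I\in\mathcal I_j$, let $\hat\theta_{I,j}$ be the average of the first
$$n_j(I)=\lfloor c_j|I|/2\rfloor$$
observations of $I$ in the current call of the procedure. For $I\notin\mathcal I_j$, let $\hat\theta_{I,j}=0$.

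At any moment, let $d_j(a)$ be the distance from $a$ to the nearest free slot of layer $j$, or $\infty$ if there is none. Let $j_0$ be the highest layer without a free slot, or $0$ if there is no such layer. We define
$$\lambda(a,I)=\max\big(\{0\}\cup\{j\ge1:|I|<d_j(a)\}\big),\qquad \mathrm{UCB}(a)=\sum_{I\in\mathcal I:\,a\in I}\hat\theta_{I,\lambda(a,I)}+\sum_{j\ge j_0}b_j.$$
The maximum exists because all but finitely many layers are untouched, and these have $d_j(a)\le1/(2c_j)$. Appendix B shows that the observations needed for $\mathrm{UCB}(a)$ are available whenever $a$ is active.

> **Algorithm 1: Walk$(\tau,\delta)$**
>
> Make all arms active and all slots free, and let $a_0$ be any arm. For steps $p=1,2,\dots$:
>
> 1. Deactivate every active arm with $\mathrm{UCB}(a)<\tau$. Stop if none remains.
> 2. Draw $j_p\sim\pi$. If layer $j_p$ has a free slot, let $z$ be the one nearest to $a_{p-1}$ and mark it as used. Otherwise, let $z=a_{p-1}$.
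> 3. Pull the active arm $a_p$ nearest to $z$.
>
> Ties are broken to the left.

If a poor arm stays active for long, some layer $j$ must overestimate it. The same error then appears in a maximal function evaluated at the nearest free slot of layer $j+1$. Slots with large errors are rare, and the walk uses each of them after few visits. This leads to the following guarantee (proven in Appendix B).

**Proposition 1.** *There is a universal constant $A\ge1$ such that, for any balanced layout:*

1. *If $\tau\le\bar\mu^*$, then Walk$(\tau,\delta)$ never stops with probability at least $3/4$.*
2. *For every $\tau$, its pulls satisfy $\mathbb E\sum_p(\tau-\delta-\bar\mu(a_p))_+\le A\kappa/\delta$.*

Thus Walk can test whether a target is attainable, and Algorithm 2 uses it within a bisection.

> **Algorithm 2: Layered Elimination**
>
> Deploy any arm in round 1. For $n=1,2,4,\dots$, do the following during rounds $n+1,\dots,2n$, interrupting when these rounds end.
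>
> 1. Compute the layout from $x_1,\dots,x_n$. Let $w_i=(3/4)^i$, and let $H\ge0$ be the least integer with $w_H\le\sqrt{\kappa/n}$.
> 2. Set $\ell_0=0$. For stages $i=0,\dots,H-1$:
>    - Set $\delta_i=w_i/4$, $\tau_i=\ell_i+3\delta_i$ and $P_i=\lceil4A\kappa/\delta_i^2\rceil$.
>    - Call Walk$(\tau_i,\delta_i)$ independently $8(H-i)$ times, cutting each call off after $P_i$ pulls.
>    - If more than half of the calls make $P_i$ pulls, set $\ell_{i+1}=\ell_i+\delta_i$. Otherwise, set $\ell_{i+1}=\ell_i$.
> 3. Call Walk$(\ell_H,w_H)$. If it stops, return to line 2.

The *monotone variant* differs only in epochs with $\hat K>n^{1/3}$. In such an epoch, it deploys any arm for $\lceil n^{1/3}\rceil$ rounds and records, in each of them, the first arm whose set contains the true label, if there is one. For the rest of the epoch, it runs MOSS on the recorded arms together with arm 1.

We can now state our main result (proven in Appendix C).

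**Theorem 1.** *There is a universal constant $C$ such that, for every data distribution, classifier, calibration set and expert, and for every $t\ge1$:*

*(a) Layered Elimination satisfies $\mathbb E[R(t)]\le C\sqrt{Kt}$.*

*(b) Under Assumption 1, its monotone variant satisfies $\mathbb E[R(t)]\le C\min\{\sqrt{Kt},\,t^{2/3}\}$.*

**Remarks.** Part (a) uses only that rounds are i.i.d. and that binary rewards are constant on the runs of an observed partition. It therefore holds for any finite nested family of set-valued predictors.

## 5 Optimality via Matching Lower Bounds

In this section, we show that both rates are optimal, even for learners that choose $a_t$ after seeing $x_t$ and also observe the expert's answer (proven in Appendix D).

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $m\ge2$, $L\ge3$, $T\ge1$ and every algorithm, there are a data distribution, a classifier and an expert satisfying Assumption 1 such that*
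$$\mathbb E[R(T)]\ge c\sqrt{T\min\{m,L,T^{1/3}\}}.$$
*Without Assumption 1, the same holds with $T^{1/3}$ replaced by $T$. The expectation includes an i.i.d. calibration set, so the bounds also hold for some fixed calibration set.*

Combining Theorems 1 and 2 with the trivial bound $R(T)\le T$ gives the minimax rates.

**Corollary 1.** *For $m\ge2$ and $L\ge3$, the minimax expected regret is $\Theta(\sqrt{T\min\{m,L,T^{1/3}\}})$ under Assumption 1 and $\Theta(\sqrt{T\min\{m,L,T\}})$ without it.*

Hence, monotonicity improves the worst-case rate only when both $m$ and $L$ are of larger order than $T^{1/3}$. Moreover, for $m=L=\lceil T^{1/3}\rceil$, the minimax regret is of order $T^{2/3}$, whereas a bound $O(\sqrt{T\log m\log T})$ would give $O(\sqrt T\log T)$.

The gap in the earlier proof lies in its use of Hoeffding's inequality. Each counterfactually inferred reward is correct. However, whether a reward can be inferred depends on its value, so averages of inferred rewards are biased. This matters even on very small instances (proven in Appendix E).

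**Proposition 2.** *There is an instance with $m=2$ and $L=3$ satisfying Assumption 1 on which Counterfactual SE, as given by Algorithms 1 and 2 of Straitouri and Gomez Rodriguez (2024), has $\mathbb E[R(T)]\ge T/6-O(\log T)$.*

## 6 Discussion and Limitations

**Data.** Our upper bounds use i.i.d. rounds, both to learn the layout and to combine observations made at different times. They do not cover distribution shift or experts who learn during deployment.

**Methodology.** The constants are large, and we have not optimized running time. Our guarantees concern expected worst-case regret. High-probability and instance-dependent bounds would need further work.

**Human subject studies.** We have run no experiments. Our correction concerns the regret theorem of Straitouri and Gomez Rodriguez (2024), and it does not contradict the measurements in their study.

## 7 Conclusions

We have characterized, up to universal constants, the regret of tuning a conformal predictor for a human expert. For a fixed label set, nestedness alone gives regret $O(\sqrt t)$, whatever the size of the calibration set. Counterfactual monotonicity adds a cap of order $t^{2/3}$, which cannot be lowered when there are many labels and calibration samples.

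## A Proof of Lemma 1

Let $\mathbb P_X,\mathbb E_X$ refer to a fresh feature vector, and let $\hat{\mathbb P},\hat{\mathbb E}$ refer to the empirical distribution of $x_1,\dots,x_n$. We have $\theta_I\le\mathbb P_X(I_X(a)=I)$ for $I\ni a$. Also, each point $z$ lies in the same runs as the arm whose segment contains it. Both parts of Eq. 1 therefore follow if, for every arm $a$,
$$\mathbb E_X\Big[\frac1{\max\{|I_X(a)|,\gamma\}}\Big]\le170\hat K.\tag{2}$$

First, the derivative of the objective defining $\hat\nu$, in the direction of the point mass at $a$, equals $n\big(\hat{\mathbb E}[1/\hat\nu(I_X(a))]-\hat K\big)$. It is nonpositive by optimality. Since $|I|\ge\hat\nu(I)/2$,
$$\hat{\mathbb E}\big[1/|I_X(a)|\big]\le2\hat K.\tag{3}$$

Next, we compare the two distributions. Let gap $g\in\{0,\dots,m\}$ be the position between arms $g$ and $g+1$. Call it a *boundary* if a run of $\Pi(X)$ starts or ends there, and set
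$$\beta_g=\mathbb P_X(g\text{ is a boundary and }N(X)\le n).$$
Then $\sum_g\beta_g\le n+1\le 2n$. Mark $g$ if $\lfloor n\sum_{g'\le g}\beta_{g'}\rfloor>\lfloor n\sum_{g'<g}\beta_{g'}\rfloor$. At most $2n^2$ gaps are marked, and any block of consecutive unmarked gaps has total $\beta$-mass less than $1/n$.

For an interval $G$ of gaps, let $G^\circ$ be the smallest interval, possibly empty, that contains its marked gaps. The mass of $G\setminus G^\circ$ is at most $2/n$. Let $E(G,G')$ be the event that $N(X)\le n$ and both $G$ and $G'$ contain a boundary.

The nonempty events $E(G^\circ,G'^\circ)$, together with $\{N(X)>n\}$, form a deterministic family of at most $17n^8$ events. By the multiplicative Chernoff bound, $\hat{\mathbb P}(E)<\mathbb P_X(E)/2$ has probability at most $e^{-n\mathbb P_X(E)/8}$. Thus, with probability at least $1-1/n$, every event in the family satisfies
$$\mathbb P_X(E)\le2\hat{\mathbb P}(E)+8\log(17n^9)/n.$$
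Assume this from now on.

For a run $J=\{l,\dots,u\}$ containing $a$, we have $I_X(a)\subseteq J$ exactly when both $\{l-1,\dots,a-1\}$ and $\{a,\dots,u\}$ contain a boundary. Using $\hat{\mathbb P}(N(X)>n)\le\hat K/n$, we obtain
$$\mathbb P_X(I_X(a)\subseteq J)\le2\hat{\mathbb P}(I_X(a)\subseteq J)+\eta,$$
where
$$\eta=\frac{2\hat K+4+16\log(17n^9)}n\le\frac{2\hat K}n+\frac{160}{\sqrt n}.$$
For $\rho>0$, take $J$ to be the union of all runs that contain $a$ and have length at most $\rho$. Then $|J|\le2\rho$, so
$$\mathbb P_X(|I_X(a)|\le\rho)\le2\hat{\mathbb P}(|I_X(a)|\le2\rho)+\eta.$$
This is trivially true if there is no such run. Integrating against $\rho^{-2}d\rho$ over $[\gamma,\infty)$ and using Eq. 3, we find that the left side of Eq. 2 is at most $8\hat K+\eta/\gamma$.

If $\hat K\le n$, then $\eta/\gamma\le162\hat K$, which proves Eq. 2. If $\hat K>n$, Eq. 2 holds because $1/\gamma\le\hat K$. ∎

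## B Proof of Proposition 1

Fix a balanced layout. We may generate in advance a table of i.i.d. Poisson$(\theta_I)$ variables for each run $I$, independently across runs, and let each observation of $I$ read the next entry. We also draw all of $j_1,j_2,\dots$ in advance, independently of the tables. For $I\in\mathcal I_j$, the error $\xi_{I,j}=\hat\theta_{I,j}-\theta_I$ is then a function of the tables alone.

**The estimates are available.** Suppose that, at the start of a step, $a$ is active, $a\in I$ and $|I|<d_j(a)$. The half-open interval $\{(a+v)/2:v\in I\}\subseteq I$ has length $|I|/2$, so it contains at least $n_j(I)$ slots of layer $j$. All of them have been used, since they lie within distance $|I|$ of $a$.

When such a slot $z$ was used, $a$ was active. The pulled arm was therefore at least as close to $z$ as $a$ is. Hence it lay between $a$ and $2z-a$, both of which belong to $I$. Distinct slots give distinct pulls, so $I$ has at least $n_j(I)$ observations.

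**Decomposing the index.** For an active arm $a$ at the start of a step, let $D_0=\infty$ and $D_j=\sup_{i\ge j}d_i(a)$ for $j\ge1$. The runs containing $a$ with $\lambda(a,I)=j$ form the family
$$S_j=\{I\in\mathcal I:a\in I,\ D_{j+1}\le|I|<D_j\},$$
which is empty for $j<j_0$. Therefore,
$$\mathrm{UCB}(a)-\bar\mu(a)=\sum_{j\ge j_0}\Big(b_j+\sum_{I\in S_j\cap\mathcal I_j}\xi_{I,j}-\sum_{I\in S_j\setminus\mathcal I_j}\theta_I\Big).\tag{4}$$
The last inner sum lies in $[0,2^{1-j}]$. This follows from Eq. 1 if $j\ge1$, and from $\bar\mu(a)\le1$ if $j=0$.

**A maximal inequality.** For a deterministic family $\mathcal F\subseteq\mathcal I$, define
$$M_j(\mathcal F)=\max_{a,\rho,\rho'}\Big|\sum_{I\in\mathcal F\cap\mathcal I_j:\ a\in I,\ \rho\le|I|<\rho'}\xi_{I,j}\Big|,\qquad \Phi_j(\mathcal F)=\frac1\kappa\sum_{I\in\mathcal F\cap\mathcal I_j}\frac{\theta_I}{|I|},$$
where $\rho,\rho'\in[0,\infty]$. We claim that, for a universal constant $C_0$ that does not depend on $B$,
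$$\mathbb E[M_j(\mathcal F)^4]\le C_0\,16^{-j}\big(1+\Phi_j(\mathcal F)^2\big).\tag{5}$$

We use two standard facts (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3), in which $\sigma$ is a vector of independent uniform signs.

- *Symmetrization.* The fourth moment of a maximum of absolute subset sums of independent centered variables is at most 16 times the same moment with the variables multiplied by $\sigma$.
- *Dudley's bound.* If $\mathcal V$ is a finite set of vectors containing $0$, with Euclidean covering numbers $\mathcal N(\cdot)$, then $(\mathbb E\max_{v\in\mathcal V}|\langle\sigma,v\rangle|^4)^{1/4}\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.

Condition on $\xi=(\xi_{I,j})_{I\in\mathcal F\cap\mathcal I_j}$, which we may assume nonzero, and give run $I$ the weight $\xi_{I,j}^2/\|\xi\|_2^2$. Each subfamily in the definition of $M_j$ is the intersection of four sets. They are given by one threshold on the left endpoint, one on the right endpoint, and two on the length. Sets of each kind form a chain under inclusion.

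For $\varepsilon\in(0,1]$, group the sets in each chain by total weight into at most $5/\varepsilon^2$ bins of width $\varepsilon^2/4$. Two subfamilies whose four sets fall in the same bins have a symmetric difference of weight at most $\varepsilon^2$. The corresponding restrictions of $\xi$ thus satisfy $\mathcal N(\varepsilon\|\xi\|_2)\le(5/\varepsilon^2)^4$, and $\mathcal N(\|\xi\|_2)=1$. The two facts now give $\mathbb E[M_j(\mathcal F)^4]\le C\,\mathbb E\|\xi\|_2^4$.

For $I\in\mathcal I_j$, we have $n_j(I)\ge2^j$ and $n_j(I)\ge c_j|I|/4$. With $v_I=\theta_I/n_j(I)$, the Poisson moments are $\mathbb E\xi_{I,j}^2=v_I$ and $\mathbb E\xi_{I,j}^4=3v_I^2+v_I/n_j(I)^2$. Let $v=\sum_Iv_I\le4^{1-j}\Phi_j(\mathcal F)$. By independence, $\mathbb E\|\xi\|_2^4\le3v^2+4^{-j}v$, which proves Eq. 5.

**Proof of part 1.** Let $a^*$ maximize $\bar\mu$, and let $\mathcal F^*=\{I\in\mathcal I:a^*\in I\}$. By Eq. 1, $\Phi_j(\mathcal F^*)\le1$. By Eq. 5 and Markov's inequality,
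$$\mathbb P\big(\exists j:M_j(\mathcal F^*)>b_j/2\big)\le32C_0B^{-4}\sum_{j\ge0}4^{-|j-h|}.$$
Fix a universal $B\ge4$ that makes this at most $1/4$ for all $h$. Outside this event, every term of Eq. 4 for $a^*$ is nonnegative at every step, because $2^{1-j}\le b_j/2$. If $\tau\le\bar\mu^*$, then $a^*$ is never deactivated.

**Charging pulls to slots.** For a slot $z$ of layer $j+1$, where $j\ge0$, let
$$\mathcal F(z)=\{I\in\mathcal I:\operatorname{dist}(z,I)\le|I|\},\qquad \phi_j(z)=2b_j\,\mathbb I\{j<h\}+\big(M_j(\mathcal F(z))-b_j\big)_+.$$
Consider a step $p$ that makes a pull, and evaluate Eq. 4 for $a_p$ at the start of that step. For each $j\ge j_0$, layer $j+1$ has a free slot at that time. Let $z_{p,j+1}$ be the one nearest to $a_p$, and say that step $p$ *charges* it.

Every $I\in S_j$ contains $a_p$ and has $|I|\ge D_{j+1}\ge|a_p-z_{p,j+1}|$. Hence $S_j\subseteq\mathcal F(z_{p,j+1})$. Since $\mathrm{UCB}(a_p)\ge\tau$, Eq. 4 yields
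$$\tau-\bar\mu(a_p)\le\sum_{j\ge j_0}\big(b_j+M_j(\mathcal F(z_{p,j+1}))\big).$$
As $\sum_{j\ge h}2b_j\le7B2^{-h}\le\delta$, it follows that
$$(\tau-\delta-\bar\mu(a_p))_+\le\sum_{j\ge j_0}\phi_j(z_{p,j+1}).\tag{6}$$

Now condition on the tables and fix a slot $z$ of layer $j+1$. At most one step both charges and uses $z$. Let $E_p$ be the event that step $p$ charges $z$ and leaves it free. On $E_p$, the slot $z$ is still the nearest free slot to $a_p$ in its layer. If also $j_{p+1}=j+1$, the next step either stops or uses $z$.

The events $E_p\cap\{j_{p+1}=j+1\}$ are therefore disjoint. Since $j_{p+1}$ is independent of $E_p$, we get $\sum_p\mathbb P(E_p\mid\text{tables})\le1/\pi_{j+1}$. So $z$ is charged at most $2/\pi_{j+1}$ times in conditional expectation. Because $\phi_j(z)$ depends only on the tables, Eq. 6 gives
$$\mathbb E\sum_p(\tau-\delta-\bar\mu(a_p))_+\le\sum_{j\ge0}\frac2{\pi_{j+1}}\sum_{z\text{ in layer }j+1}\mathbb E[\phi_j(z)].\tag{7}$$

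**Proof of part 2.** Integrating Eq. 1 over any interval $Q$ gives
$$\sum_{J\in\mathcal I:\,J\subseteq Q}\theta_J\le\kappa|Q|,$$
and in particular $\sum_{J\in\mathcal I}\theta_J\le\kappa$.

A run $J\in\mathcal I_j$ belongs to $\mathcal F(z)$ for at most $3c_{j+1}|J|+1\le4c_{j+1}|J|$ slots $z$ of layer $j+1$. If $I,J\in\mathcal F(z)$ and $|J|\le|I|$, then $J$ lies in the closed interval $7I$ that has the same center as $I$ and seven times its length. Expanding the square and ordering each pair by length,
$$\sum_{z\text{ in layer }j+1}\Phi_j(\mathcal F(z))^2\le\frac2{\kappa^2}\sum_{I\in\mathcal I_j}\frac{\theta_I}{|I|}\sum_{J\in\mathcal I_j:\,J\subseteq7I}4c_{j+1}\theta_J\le56\,c_{j+1}.$$
Using $(M-b)_+\le M^4/b^3$ and Eq. 5, we conclude that
$$\sum_{z\text{ in layer }j+1}\mathbb E[\phi_j(z)]\le c_{j+1}\Big(2b_j\,\mathbb I\{j<h\}+\frac{57C_0\,16^{-j}}{b_j^3}\Big)\le C\kappa\,2^h\,2^{-|j-h|/2}.$$
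The last step uses $4^jb_j=B2^h2^{-|j-h|/2}$ for $j<h$, and $4^{-j}b_j^{-3}=B^{-3}2^j2^{-3|j-h|/2}$ for all $j$.

Finally, $1/\pi_{j+1}\le C2^{|j-h|/4}$. The right side of Eq. 7 is therefore at most $C\kappa2^h$, and $2^h\le14B/\delta$ completes the proof. ∎

## C Proof of Theorem 1

Every call of Walk makes at least one pull, because initially $\mathrm{UCB}(a)\ge b_0\ge1\ge\tau$. The algorithm is thus well defined for every layout.

Fix an epoch of $n$ rounds and condition on $x_1,\dots,x_n$. These are i.i.d. whichever arms were deployed, and they are independent of later rounds. We first show that, for a balanced layout, the epoch has expected regret at most $C\sqrt{\hat Kn}$. This is trivial if $\kappa\ge n$. Otherwise, $\varepsilon=w_H$ satisfies $\frac34\sqrt{\kappa/n}<\varepsilon\le\sqrt{\kappa/n}$. For the analysis, let the epoch continue forever on fresh samples. Call each execution of lines 2 and 3 an *attempt*.

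**Accuracy of the bisection.** Say that stage $i$ is *wrong* in either of two cases: $\bar\mu^*\ge\tau_i$ and $\ell_{i+1}=\ell_i$, or $\bar\mu^*<\ell_i+\delta_i$ and $\ell_{i+1}>\ell_i$.

If $\bar\mu^*\ge\tau_i$, each call makes $P_i$ pulls with probability at least $3/4$, by part 1 of Proposition 1. If $\bar\mu^*<\ell_i+\delta_i=\tau_i-2\delta_i$, each pull contributes at least $\delta_i$ to the sum in part 2. By Markov's inequality, a call then makes $P_i$ pulls with probability at most $1/4$. By Hoeffding's inequality, stage $i$ is wrong with conditional probability at most $e^{-(H-i)}$.

If no stage before $i$ is wrong, induction gives $\bar\mu^*\in[\ell_i,\ell_i+w_i]$. If the first wrong stage is $i'<i$, then $\bar\mu^*-\ell_i\le w_{i'}$, because $\ell_i\ge\ell_{i'}$. Hence, for $i\le H$,
$$\mathbb E(\bar\mu^*-\ell_i)_+\le w_i+\varepsilon\sum_{d\ge1}\Big(\frac4{3e}\Big)^d\le2w_i.\tag{8}$$

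**Regret of an epoch.** Let the *cost* of a pull of $a$ be $\bar\mu^*-\bar\mu(a)\ge0$. In stage $i$, it is at most $(\bar\mu^*-\ell_i)_++(\tau_i-\delta_i-\bar\mu(a))_+$. By Eq. 8 and Proposition 1, the stages of one attempt have expected total cost at most
$$\sum_{i<H}8(H-i)\Big(2w_iP_i+\frac{A\kappa}{\delta_i}\Big)\le\frac{C\kappa}\varepsilon\sum_{d\ge1}d\,(3/4)^d\le C\sqrt{\kappa n}.$$
In line 3, the cost of a pull is at most $(\bar\mu^*-\ell_H)_++\varepsilon+(\ell_H-\varepsilon-\bar\mu(a))_+$. The first $2n$ pulls of that call therefore have expected cost at most $6n\varepsilon+A\kappa/\varepsilon\le C\sqrt{\kappa n}$.

An attempt has no wrong stage and then never stops with probability at least $\frac34(1-\frac1{e-1})>\frac14$. Attempts use fresh randomness, and the $k$-th one starts with probability at most $(3/4)^{k-1}$. So the first $2n$ pulls of the epoch also have expected cost at most $C\sqrt{\kappa n}$.

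Each pull lasts one round in expectation, given the past and the chosen arm. By Eq. 1, the expected regret during these $2n$ pulls is at most $C\sqrt{\kappa n}+2n\kappa\gamma\le C\sqrt{\hat Kn}$. By Chebyshev's inequality, they cover fewer than $n$ rounds with probability at most $2/n$, which adds at most $2$ to the expected regret of the epoch. This proves the claim.

**Proof of part (a).** By Lemma 1, unbalanced layouts add at most $1$ to the expected regret of an epoch. Since $\mathbb E\hat K=K$, Jensen's inequality bounds that regret by $C\sqrt{Kn}$. Summing over the powers of two $n<t$ and adding the first round proves (a).

**Proof of part (b).** Let $F$ be the first arm whose set contains $Y$, with $F=m+1$ if there is none. For $a\le a'$,
$$\mu(a')-\mu(a)\le\mathbb P(a<F\le a').\tag{9}$$
Indeed, suppose $r(a')=1$ and $r(a)=0$. The two sets then differ, so $\mathcal C_{a'}(X)$ is nonempty and contains $Y$. Assumption 1 gives $Y\notin\mathcal C_a(X)$.

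Consider an epoch with $\hat K>n^{1/3}$. Let $k=\lceil n^{1/3}\rceil$, and let $F_1,\dots,F_k$ be the fresh copies of $F$ from its first $k$ rounds. Let $a^*$ maximize $\mu$, and let $\tilde a$ be the largest arm given to MOSS with $\tilde a\le a^*$. For an independent $F$, the event $\tilde a<F\le a^*$ makes $F$ the unique largest value not exceeding $a^*$ among $F,F_1,\dots,F_k$. By exchangeability and Eq. 9,
$$\mathbb E[\mu^*-\mu(\tilde a)]\le1/(k+1).$$

With at most $k+1$ arms, rewards in $[0,1]$ and at most $n$ rounds, MOSS has expected regret at most $49\sqrt{(k+1)n}$ against the best of those arms (Audibert and Bubeck, 2009). The epoch thus has expected regret at most
$$k+\frac n{k+1}+49\sqrt{(k+1)n}\le Cn^{2/3}.$$
Combining both kinds of epochs, the expected regret of an epoch is at most
$$C\,\mathbb E\sqrt{n\min\{\hat K,n^{1/3}\}}+1\le C\min\{\sqrt{Kn},n^{2/3}\}.$$
Summing over epochs proves (b). ∎

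## D Proof of Theorem 2

For the first claim, let $k=\max\{2,\min\{m,L-1,\lfloor T^{1/3}\rfloor\}\}$. For the second, replace $\lfloor T^{1/3}\rfloor$ by $T$. In both cases, $k\le\min\{m,L-1\}$ and $\varepsilon:=\sqrt{k/T}/200\le1/8$. It suffices to prove a lower bound of order $\sqrt{kT}$.

**Data and classifier.** Name the labels $0,\dots,L-1$. Let $Y$ be uniform on $[k]$, let $W$ be independent and uniform on $(0,1)$, and set $X=V=(W,Y)$. For a feature vector $x$ with first coordinate $w$, let
$$s(x,0)=0,\qquad s(x,y)=\frac{y-1+w}k\quad(1\le y\le k),\qquad s(x,y)=1\quad(y>k).$$
The calibration scores are then i.i.d. uniform on $(0,1)$. Represent arm $a$ by $u=kq_a$. Its prediction set is $\{0,\dots,S\}$ with $S=\lfloor u+1-W\rfloor$, and
$$\mathbb P(S=i)=\Lambda(u-i),\qquad \Lambda(v)=(1-|v|)_+.$$
For every value of $W$, the equality $S=i$ implies $|u-i|<1$.

**Experts.** Let $U$ be uniform on $[0,1]$. A function $g:[k]\to[0,1]$ defines an expert who answers $Y$ if $Y\le S$ and $U\le g(S)$, and answers $0$ otherwise. Assumption 1 holds if $g$ is nonincreasing. With $G=\{\lceil k/2\rceil,\dots,k\}$, define
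$$g_0(i)=\min\Big\{1,\frac k{4i}\Big\},\qquad g_\ell(i)=g_0(i)+\frac{\varepsilon k}i\,\mathbb I\{i=\ell\}\quad(\ell\in G).$$
For $\ell\in G$, we have $g_0(\ell)\in[\frac14,\frac12]$ and $g_\ell(\ell)=(1+4\varepsilon)g_0(\ell)\le\frac34$. For the first claim, $k^3\le8T$ gives $4\varepsilon\le1/k$. Then $g_\ell(\ell)\le g_0(\ell-1)$ whenever $\ell\ge2$, so every $g_\ell$ is nonincreasing.

Under $g_\ell$, arm $u$ has mean
$$\sum_{i=0}^k\Lambda(u-i)\min\Big\{\frac ik,\frac14\Big\}+\varepsilon\Lambda(u-\ell)\le\frac14+\varepsilon\Lambda(u-\ell),\tag{10}$$
with equality for $u\in[\lceil k/2\rceil,k]$.

**Calibration set.** Assign to $\ell\in G$ the window $[\ell,\ell+\frac14]$ if $\ell<k$, and the window $[k-\frac14,k]$ if $\ell=k$. Let $D\subseteq G$ consist of the indices whose windows contain an arm. We claim that, with probability at least $1/128$,
$$|D|\ge\max\{2,|G|/10\}.\tag{11}$$
Since $m\ge k$, each window contains an arm with probability at least $1-e^{-1/4}>1/5$. As $|D|\le|G|$, this gives $\mathbb P(|D|\ge|G|/10)\ge1/9$, which suffices if $|G|\ge20$. If $|G|<20$, it is enough that the first two calibration samples fall in different windows. This has probability $|G|(|G|-1)/(16k^2)\ge1/128$.

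**Change of measure.** We follow the averaging argument of Auer et al. (2002). Fix a calibration set satisfying Eq. 11, so that also $|D|\ge k/20$. Let $\mathbb P_\ell$ be the law of the interaction under $g_\ell$, let $u_t$ be the arm deployed in round $t$, and set
$$Z_\ell=\sum_{t\le T}\Lambda(u_t-\ell),\qquad N_\ell=\sum_{t\le T}\mathbb I\{|u_t-\ell|<1\}.$$
Then $\sum_\ell Z_\ell\le T$ and $\sum_\ell N_\ell\le2T$. For $\ell\in D$, Eq. 10 shows that $\mu^*\ge\frac14+\frac{3\varepsilon}4$ under $g_\ell$, and hence
$$\mathbb E_\ell[R(T)]\ge\varepsilon\big(3T/4-\mathbb E_\ell Z_\ell\big).$$

Given the sample and the arm, the answers under $g_0$ and $g_\ell$ differ in law only if $Y\le S=\ell$. In that case, they are equivalent to Bernoulli variables whose means lie in $[\frac14,\frac34]$ and differ by at most $2\varepsilon$. Their divergence is at most $(2\varepsilon)^2/(3/16)\le22\varepsilon^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le22\varepsilon^2\,\mathbb E_0N_\ell$. Pinsker's and Jensen's inequalities now give
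$$\frac1{|D|}\sum_{\ell\in D}\mathbb E_\ell Z_\ell\le\frac T{|D|}+T\sqrt{\frac{22\varepsilon^2T}{|D|}}\le\frac T2+\frac{\sqrt{440}}{200}T\le\frac{5T}8.$$

The expected regret averaged over $\ell\in D$ is thus at least $\varepsilon T/8$. Since regret is nonnegative, its average over all $\ell\in G$ and over the calibration set is at least $\varepsilon T/(8\cdot10\cdot128)$. Some fixed $\ell$ attains this bound, which is a universal constant times $\sqrt{kT}$. ∎

## E Proof of Proposition 2

Let $X=Y$ take the values $1,2,3$ with probabilities $\frac13,\frac12,\frac16$. Let $s(x,y)=y/4$, and let the calibration labels be $2$ and $3$. Arm 1 then always offers $\{1,2\}$, and arm 2 offers $\{1,2,3\}$. The expert answers $3$ if $Y=3$ and that label is offered, and answers $1$ otherwise. Assumption 1 holds, with $\mu(1)=1/3$ and $\mu(2)=1/2$.

While both arms are active, each phase of Counterfactual SE starts with arm 1, the median under its convention. Its update rule then acts as follows.

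- If $Y=3$, it records a failure for arm 1 and deploys arm 1 again.
- If $Y=2$, it records a failure for both arms and ends the phase.
- If $Y=1$, it records a success for arm 1. It then deploys arm 2 on a new sample, records that reward for arm 2, and ends the phase.

The records of arm 1 are therefore i.i.d. with mean $1/3$. Arm 2 receives one record per phase, and these records are i.i.d. with mean
$$\frac{1/3}{1/3+1/2}\cdot\frac12=\frac15.$$

By Hoeffding's inequality, with probability at least $1-4T^{-3}$, the average of the first $n$ records of each arm is within $\sqrt{2\log T/n}$ of its mean for all $n\le T$. This is the confidence radius that the algorithm uses. On this event, arm 1 is never deactivated. Arm 2 is deactivated at the latest after the first phase $n$ with $4\sqrt{2\log T/n}<\frac13-\frac15$.

Arm 2 is thus deployed only $O(\log T)$ times, and every other round incurs regret $1/6$. ∎
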